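# A graphical characterization of lossless covariation in monomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a monomial model are grouped into blocks that sum to one, and sensitivity analysis compensates a variation inside the block where it occurs. A probability law, however, only requires the atomic probabilities to sum to one. We ask when the blockwise rule loses nothing, in the sense that every positive parameter vector of total mass one gives a distribution of the model. These *lossless* models are exactly those in which a normalized I-divergence obeys a Pythagorean identity for every choice of varied parameters. Our main result classifies the multilinear ones. Each is obtained, by an explicit extension operation, from a model whose atoms are the directed cycles of a digraph with no two vertex-disjoint directed cycles. Infinitely many of them are neither log-linear models nor staged tree models. In all of them at most three blocks suffice to meet every monomial, and three is best possible. The proof uses the classification of lattice polytopes of mixed volume one.

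**Keywords:** Covariation, I-projections, Intercyclic digraphs, Mixed volume, Monomial models.

## 1. Introduction

A sensitivity analysis of a discrete graphical model changes some of its probabilities and studies the distribution that results. Other parameters must then be *covaried*, since otherwise the result is not a distribution. The standard practice is to adjust only parameters from the same conditional distribution, usually in proportion to their old values. Chan and Darwiche [3] and Leonelli, Görgen and Smith [13] proved optimality properties of this rule.

Leonelli and Riccomagno [14] placed the subject in the setting of *monomial models* (MMs). Here every atomic probability is a monomial in parameters that are partitioned into blocks, and each block sums to one. Bayesian networks (BNs) and staged trees are examples. They investigated the choices of varied parameters for which proportional covariation satisfies the Pythagorean identity of the I-divergence. The first arXiv version of their paper also defines a larger model, in which only the total mass is constrained.

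This suggests a question that comes before the choice of a covariation scheme. *For which monomial models is nothing lost by covarying block by block?* Suppose that a variation is compensated by arbitrary parameters, in any blocks, so that the total mass returns to one. We call the model lossless if the resulting distribution always belongs to it.

We answer the question completely for multilinear models, the class studied in [14]. Take a strongly connected digraph in which any two directed cycles share a vertex, and let each vertex choose one outgoing arc at random. Exactly one directed cycle appears, and its law is a lossless MM. Theorem 3 states that every lossless multilinear MM is obtained from such a *cycle model* by attaching further blocks one at a time, each on an event whose indicator is a linear function of the existing exponents. No graph is assumed in the definition of an MM, so the digraph has to be recovered from the monomials. Theorem 2 gives the meaning of the class for sensitivity analysis: it consists of the models that have a Pythagorean identity for all choices of varied parameters.

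For BNs and multilinear staged trees, being lossless amounts to being log-linear. The closest earlier work concerns that case. Criteria for staged trees and their multinomial versions to be log-linear are given in [7, 8, 12], and related partition models are studied in [5]. The comparison of local and global normalization is also familiar for weighted grammars [16]. These works start from a tree, a grammar or a log-linear model. Theorem 3 assumes none of these, and its main content concerns models that are not log-linear. Its proof is motivated by the link between rational maximum likelihood estimators and discriminants described in [9], and relies on theorems of Bernstein [2] and of Esterov and Gusev [10]. The digraphs that arise were classified by McCuaig [15].

Section 2 collects basic facts on MMs. Section 3 defines lossless models and relates them to I-projections. Section 4 gives two constructions, and Section 5 states that they produce all multilinear examples. A discussion follows. The two longer proofs are in Appendix A.

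## 2. Monomial models

Let $\mathbb Y$ be a finite set of *atoms*, and let $A$ be a matrix of non-negative integers with rows $A_y$, $y\in\mathbb Y$, and columns indexed by $[k]=\{1,\dots,k\}$. Let $S=\{S_1,\dots,S_n\}$ be a partition of $[k]$ into *blocks* of size at least two. Put

$$\Theta=\Big\{\theta\in\mathbb R^k_{>0}:\sum_{j\in S_i}\theta_j=1\text{ for all }i\Big\},\qquad d=\dim\Theta=k-n,\qquad Z(w)=\sum_{y\in\mathbb Y}w^{A_y}.$$

**Definition 1.** If $Z=1$ on $\Theta$, the *monomial model* $\operatorname{MM}(A,S)$ is the set of distributions $P_\theta(y)=\theta^{A_y}$, $\theta\in\Theta$. It is *multilinear* if all entries of $A$ are $0$ or $1$.

We assume that every block occurs in some monomial, since an unused block can be deleted. Define the following functions on $\mathbb Y$:

$$a_j(y)=A_{y,j},\qquad N_i=\sum_{j\in S_i}a_j,\qquad \deg=\sum_{j\in[k]}a_j.$$

Let $\operatorname{col}(A)\subseteq\mathbb R^{\mathbb Y}$ be the span of the $a_j$. A zero row would carry all the mass, so $\deg>0$.

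**Lemma 1.** *Let $\theta\in\mathbb C^k$ have all block sums equal to one, and put $\nu_i(\theta)=\sum_yN_i(y)\theta^{A_y}$. Then $Z(\theta)=1$ and*

$$\sum_y a_j(y)\,\theta^{A_y}=\theta_j\,\nu_i(\theta)\qquad\text{for all }j\in S_i.\tag{1}$$

*Proof.* The polynomial identity $Z=1$ extends from $\Theta$ to its complex affine hull. On that hull $\partial_jZ$ therefore takes the same value for all $j\in S_i$. The left side of (1) is $\theta_j\partial_jZ$, and summing over $j\in S_i$ shows that the common value is $\nu_i(\theta)$. ∎

By (1), every parameter occurs in some monomial. The formula $\hat\theta_j(Q)=\mathbb E_Q\,a_j/\mathbb E_Q\,N_i$, for $j\in S_i$, thus defines a smooth map from the open probability simplex to $\Theta$, with $\hat\theta(P_\theta)=\theta$. Hence $\theta\mapsto P_\theta$ is a smooth embedding. Its image $\{Q:Q=P_{\hat\theta(Q)}\}$ is closed in the open simplex.

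We also need that, for any fixed $\tilde\theta\in\Theta$,

$$\operatorname{col}(A)=\operatorname{span}\{\ln P_\theta-\ln P_{\tilde\theta}:\theta\in\Theta\}.\tag{2}$$

Indeed, by differentiation the span of the vectors $\ln\theta-\ln\tilde\theta$ contains $e_j/\theta_j-e_{j'}/\theta_{j'}$ for all $\theta$ and all $j,j'$ in a common block. It is therefore $\mathbb R^k$, and applying $A$ gives (2).

### 2.1. Multilinear models

In a multilinear model we identify an atom $y$ with the set $\{j:A_{y,j}=1\}$. A *transversal* is a set $x=\{x_1,\dots,x_n\}$ with $x_i\in S_i$, and a *partial transversal* is a subset of one.

**Lemma 2.** *In a multilinear MM the following hold.*

*(a) Every atom is a partial transversal.*

*(b) Every transversal $x$ contains exactly one atom $y(x)$. Conversely, a family of partial transversals that has this property and meets every block defines an MM.*

*(c) For every transversal $x$, the rows of $A$ restricted to the columns outside $x$ generate $\mathbb Z^{[k]\setminus x}$.*

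*Proof.* (a) Let $j\ne j'$ lie in one block. The second derivative of $Z$ in the direction $e_j-e_{j'}$ vanishes on $\Theta$, and by multilinearity it equals $-2\partial_j\partial_{j'}Z$. So no monomial contains both $\theta_j$ and $\theta_{j'}$.

(b) Evaluate $Z=1$ at the indicator vector of $x$. For the converse, use $\theta^{A_y}=\sum_{x\supseteq y}\prod_{j\in x}\theta_j$ and sum over $y$.

(c) We claim that every non-empty $J\subseteq[k]\setminus x$ meets some atom in exactly one element. Set $\theta_j=t$ for $j\in J$, and divide the remaining mass of each block equally among its other parameters. As $t\downarrow0$, the probability of $y$ has exact order $t^{|y\cap J|}$.

Let $m$ be the least positive value of $|y\cap J|$, attained at an atom containing $j\in J\cap S_i$. The left side of (1) has exact order $t^m$, so $\nu_i$ has exact order $t^{m-1}$. Some atom therefore has $|y\cap J|=m-1$, which forces $m=1$.

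Now start with $J=[k]\setminus x$, and repeatedly remove from $J$ the element given by the claim. The atoms found in this way give a triangular matrix with unit diagonal. ∎

Part (a) says that every multilinear MM is *regular* in the sense of [14], a point left open there. Part (b) identifies multilinear MMs with partitions of $S_1\times\dots\times S_n$ into subcubes; see [11] for these objects.

## 3. Covariation and I-projections

### 3.1. Lossless covariation

**Definition 2.** An MM is *lossless* if, for every $w\in\mathbb R^k_{>0}$ with $Z(w)=1$, the distribution $y\mapsto w^{A_y}$ belongs to $\operatorname{MM}(A,S)$.

**Example 1.** The binary BN $Y_1\to Y_3\leftarrow Y_2$ is not lossless. Each atom has its own parameter in the table of $Y_3$. Without the block constraints every positive distribution can therefore be reached, whereas the BN makes $Y_1$ and $Y_2$ independent.

**Example 2.** Take the blocks $(\theta_{12},\theta_{13})$, $(\theta_{21},\theta_{23})$, $(\theta_{31},\theta_{32})$ and the monomials

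$$\theta_{12}\theta_{21},\qquad\theta_{23}\theta_{32},\qquad\theta_{31}\theta_{13},\qquad\theta_{12}\theta_{23}\theta_{31},\qquad\theta_{13}\theta_{32}\theta_{21}.$$

This is the well-known partition of the three-dimensional cube that does not come from a decision tree. Start with all parameters equal to $1/2$ and raise $\theta_{12}$ to $3/4$. Compensate in a different block, by lowering only $\theta_{21}$ to $5/16$. The result is the distribution $(15,16,16,12,5)/64$. It lies in the model, at $\theta_{12}=9/16$, $\theta_{23}=7/12$, $\theta_{31}=4/7$. Section 4.1 shows that this model is lossless.

**Theorem 1.** *Every MM has $\operatorname{rank}A\ge d+1$, with equality if and only if it is lossless.*

*Proof.* The logarithms of the distributions in Definition 2 form the set

$$G=\Big\{v\in\operatorname{col}(A):\sum_ye^{v(y)}=1\Big\}.$$

Since $\deg$ is positive and lies in $\operatorname{col}(A)$, each line in $\operatorname{col}(A)$ parallel to $\deg$ meets $G$ exactly once, and transversally. So $G$ is diffeomorphic to $\mathbb R^{\operatorname{rank}A-1}$. The logarithms of the distributions of the model form a closed $d$-dimensional submanifold of $G$. This gives the inequality. As $G$ is connected, the submanifold is all of $G$ exactly when the dimensions agree. ∎

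### 3.2. A Pythagorean identity for all variations

Let $P=P_\theta$. A *variation* is a non-empty set $V\subset[k]$ containing no whole block, together with new positive values $\tilde\theta_V$ whose sum within each block is less than one. Let $\tilde\theta\in\Theta$ be obtained by rescaling the other parameters of each block proportionally, and put $\tilde P=P_{\tilde\theta}$.

Let $W$ be the union of $V$ and the blocks disjoint from $V$. These are the indices whose values are prescribed. For $j\in S_i$ put $g_j=a_j-\tilde\theta_jN_i$, and define

$$L_{\rm sensi}=\{P_\eta:\eta\in\Theta,\ \eta_W=\tilde\theta_W\},\qquad L_{\rm all}=\{Q:\mathbb E_Q\,g_j=0\text{ for all }j\in W\}.$$

The first set is the family of covariations considered in [14]. In the second, $Q$ ranges over the closed probability simplex. For a BN it consists of all distributions with the prescribed conditional probabilities, whether or not they factorize. By (1), $L_{\rm sensi}=L_{\rm all}\cap\operatorname{MM}(A,S)$.

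For a positive function $\ell$ on $\mathbb Y$, put

$$\mathcal D(Q\|P)=\sum_yQ(y)\ln\frac{Q(y)}{P(y)},\qquad \mathcal D_\ell(Q\|P)=\frac{\mathcal D(Q\|P)}{\mathbb E_Q\,\ell}.$$

The choice $\ell=1$ gives the I-divergence. The choice $\ell=\deg$ gives the I-divergence per parameter drawn, which is modelled on the divergence rate used for Markov chains [6].

**Theorem 2.** *For an MM and a positive function $\ell$, the following are equivalent.*

*(i) For every $P$ in the model and every variation there is $P^*\in L_{\rm sensi}$ such that*

$$\mathcal D_\ell(Q\|P)=\mathcal D_\ell(Q\|P^*)+\mathcal D_\ell(P^*\|P)\qquad\text{for all }Q\in L_{\rm all}.\tag{3}$$

*(ii) The model is lossless and $\ell\in\operatorname{col}(A)$.*

*In particular, (i) holds with $\ell=\deg$ if and only if the model is lossless.*

*Proof.* Assume (ii). Let $P^*$ minimize $\mathcal D_\ell(\cdot\|P)$ on the compact convex set $L_{\rm all}$, with value $s$. Then $P^*$ also minimizes $\mathcal D(Q\|P)-s\,\mathbb E_Q\ell$, with value zero. It is strictly positive, because $L_{\rm all}$ contains the positive point $\tilde P$ and $t\ln t$ has slope $-\infty$ at zero. Lagrange multipliers give

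$$\ln(P^*/P)=s\ell+\sum_{j\in W}\lambda_jg_j+c.$$

Taking expectations under $P^*$ gives $c=0$. Thus $\ln P^*\in\operatorname{col}(A)$, so $P^*$ lies in the model by losslessness, and hence in $L_{\rm sensi}$. Taking expectations under $Q\in L_{\rm all}$ gives $\mathcal D(Q\|P)-\mathcal D(Q\|P^*)=s\,\mathbb E_Q\ell$, which is (3).

Assume (i). Fix $\tilde\theta\in\Theta$ and let $V$ be the complement of a transversal. Then $W=V$ and $L_{\rm sensi}=\{\tilde P\}$, whatever $P$ is. The space $T=\operatorname{span}\{g_j:j\in V\}$ has dimension at most $d$. The set $L_{\rm all}$ spans $T^\perp$, since it contains a strictly positive point.

Identity (3) says that $\ln(\tilde P/P)-\mathcal D_\ell(\tilde P\|P)\,\ell$ is orthogonal to $L_{\rm all}$, so this function lies in $T$. Letting $P$ vary and using (2), we get $\operatorname{col}(A)\subseteq T+\mathbb R\ell$. By Theorem 1 both spaces have dimension $d+1$, and (ii) follows. ∎

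Identity (3) makes $P^*$ the unique best covariation for $\mathcal D_\ell$. It also shows that nothing can be gained by leaving the model. The distribution $P^*$ need not be $\tilde P$.

**Example 3.** The examination model of [14] has monomials $\theta_1\psi_1,\theta_1\psi_2,\theta_1\psi_3,\theta_2,\theta_3$. Here $\operatorname{rank}A=5=d+1$ and $1\in\operatorname{col}(A)$. It is shown in [14] that proportional covariation can fail to be optimal when $\theta_2$ and $\psi_1$ are varied. Theorem 2 still applies, with $\ell=1$. The divergence at parameters $(\bar\theta,\bar\psi)$ is $\mathcal D(\bar\theta\|\theta)+\bar\theta_1\mathcal D(\bar\psi\|\psi)$. So $P^*$ covaries $\psi$ proportionally, and divides $1-\tilde\theta_2$ between the first and third parameters in the ratio $\theta_1e^{-\mathcal D(\tilde\psi\|\psi)}:\theta_3$.

## 4. Two constructions of lossless models

### 4.1. Cycle models

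Digraphs may have loops and parallel arcs. A digraph is *intercyclic* if it has no two vertex-disjoint directed cycles.

**Definition 3.** Let $\mathcal G$ be a strongly connected intercyclic digraph in which every vertex has at least two outgoing arcs. Its *cycle model* has one parameter for each arc, one block for the arcs leaving each vertex, and one atom for each directed cycle.

**Proposition 1.** *A cycle model is a lossless multilinear MM.*

*Proof.* A transversal selects one outgoing arc at each vertex. The selected arcs contain a directed cycle. Distinct directed cycles among them would be vertex-disjoint, so there is exactly one, and Lemma 2(b) applies.

The rows of $A$ are circulations, meaning that inflow equals outflow at each vertex. The circulations of a connected digraph with $n$ vertices and $k$ arcs form a space of dimension $k-n+1$. Theorem 1 completes the proof. ∎

Equivalently, $P_\theta$ is the law of the first cycle closed by a random walk on $\mathcal G$ with arc probabilities $\theta$. This law does not depend on the starting vertex.

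**Example 4.** One vertex with $k$ loops gives the saturated model. For odd $n\ge3$, let $\mathcal G_n$ have vertex set $\mathbb Z/n\mathbb Z$ and arcs $i\to i+1$ and $i\to i+2$. A directed cycle has total displacement at least $n$, so it has more than $n/2$ vertices. Hence $\mathcal G_n$ is intercyclic. Every vertex is avoided by some cycle, namely the one that jumps over it and otherwise takes unit steps. The cycle model of $\mathcal G_3$ is Example 2.

### 4.2. Linear extensions

**Definition 4.** Consider a multilinear MM with matrix $A'$, and let $m\in\operatorname{col}(A')$ be a non-zero function with values in $\{0,1\}$. The *linear extension* along $m$ by a new block $S_*$ replaces each atom $y$ with $m(y)=1$ by the atoms $y\cup\{j\}$, $j\in S_*$. The other atoms are kept.

**Proposition 2.** *A linear extension is a multilinear MM. It is lossless if and only if the original model is.*

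*Proof.* The sum of the monomials is unchanged when the new block sums to one. The new columns add up to $m$, which lies in the span of the old columns. Any $|S_*|-1$ of them are independent modulo the old columns, as one sees on the atoms $y\cup\{j\}$ for a fixed $y$ with $m(y)=1$. So both the rank and $d$ increase by $|S_*|-1$, and Theorem 1 applies. ∎

For instance, Example 3 is the linear extension of a saturated model along $m=a_1$.

## 5. The classification of lossless models

### 5.1. The main theorem

**Theorem 3.** *A multilinear monomial model is lossless if and only if it is obtained from a cycle model by a finite, possibly empty, sequence of linear extensions.*

The statement concerns the given pair $(A,S)$, up to relabelling. No change of parameters is involved. Sufficiency follows from Propositions 1 and 2, and necessity is proved in Appendix A.2. That proof twice uses the following auxiliary result, proved in Appendix A.1.

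**Lemma 3.** *A lossless multilinear MM with $1\in\operatorname{col}(A)$ is obtained from a saturated model by linear extensions.*

The main difficulty is the case $1\notin\operatorname{col}(A)$, where no block occurs in all atoms. We attach a lattice polytope to each block and show that $n-1$ of these polytopes have mixed volume one. This forces some of them into a common simplex. The vertices of that simplex give the first vertices of the digraph, and the others are then recovered one at a time.

### 5.2. Consequences

McCuaig [15] proved that every intercyclic digraph has a set of at most three vertices meeting all its directed cycles. The bound is attained by some intercyclic digraphs.

**Corollary 1.** *Every lossless multilinear MM has a set of at most three blocks such that each monomial contains a parameter from one of them. The number three cannot be lowered.*

*Proof.* For cycle models this is McCuaig's theorem, and the property survives linear extensions. For sharpness, take an intercyclic digraph that needs three vertices. All its directed cycles lie in one strong component. Keep that component and double each arc to obtain a cycle model. ∎

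The next result locates staged trees inside the classification. As usual, each inner vertex of a staged tree has at least two outgoing edges, labelled bijectively by the block of its stage.

**Corollary 2.** *For a lossless multilinear MM the following are equivalent:*

*(i) some block occurs in every monomial;*

*(ii) $1\in\operatorname{col}(A)$;*

*(iii) the model is log-linear;*

*(iv) the model, as a set of distributions, is the model of some staged tree with leaf set $\mathbb Y$.*

*Proof.* Condition (i) says that some $N_i$ equals $1$, so it implies (ii). By Lemma 3, (ii) implies (i) and (iv). It also implies (iii), since the model is then the set of all positive distributions $P$ with $\ln P\in\operatorname{col}(A)$.

Assume (iii). Fix $P$ in the model and a non-constant sufficient statistic $v$. By (2), both functions $\pm v-\ln\mathbb E_Pe^{\pm v}$ lie in $\operatorname{col}(A)$. Their sum is a constant, which is non-zero by the Cauchy–Schwarz inequality. This gives (ii).

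Assume (iv), and let $A'$ be the exponent matrix of the tree, which is not assumed to be multilinear. By (2), $\operatorname{col}(A')=\operatorname{col}(A)$. Suppose that the stage of the root recurs at another vertex. Then some root-to-leaf path carries two different labels of that stage, so its probability never exceeds $1/4$. But by Lemma 2 the closure of the model contains every point mass. So the root stage occurs exactly once on every path, and $1\in\operatorname{col}(A')$. ∎

The cycle models of $\mathcal G_3,\mathcal G_5,\mathcal G_7,\dots$ are therefore not log-linear, and no staged tree on the same atoms represents them. They nevertheless satisfy (3) with $\ell=\deg$ for every variation.

## 6. Discussion

For a multilinear MM, four conditions coincide:

- blockwise covariation loses no distribution;
- the exponent matrix has the least possible rank;
- the I-divergence per parameter drawn satisfies (3) for every variation;
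- the model is built from an intercyclic digraph by linear extensions.

The second condition is a simple test. The fourth, combined with the structure theorem in [15], describes all the models that pass it.

Theorems 1 and 2 allow arbitrary exponents, but Theorem 3 does not. Every MM with a single block is lossless, because $\operatorname{rank}A\le k=d+1$. A classification for arbitrary exponents would thus have to cover all one-block models, which are already intricate for a block of size two [1].

The excess $\operatorname{rank}A-d-1$ counts the dimensions lost by covarying block by block. We do not know whether, for multilinear models, the number of blocks needed to meet every monomial is bounded by a function of this excess. Corollary 1 gives the exact bound when the excess is zero.

## Appendix A. Proofs

### A.1. Proof of Lemma 3

The lattice $K=\{v\in\mathbb Z^k:Av\text{ is constant}\}$ has rank $k-\operatorname{rank}A+1=n$. We first show that restriction $K\to\mathbb Z^x$ is an isomorphism for every transversal $x$.

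Let $U_0$ be the lattice generated by the vectors $A_y-A_{y(x)}$, $y\in\mathbb Y$. Then $K=U_0^\perp\cap\mathbb Z^k$, so $U_0$ has rank $d$. By Lemma 2(c), $U_0$ projects onto $\mathbb Z^{[k]\setminus x}$. This lattice also has rank $d$, so the projection is an isomorphism. Thus $U_0$ has a basis $e_j+u_j$, $j\notin x$, with $u_j\in\mathbb Z^x$. Every integer vector on $x$ therefore extends uniquely to an element of $K$.

Let $R$ be a $k\times n$ matrix whose columns form a basis of $K$, and let $R_x$ be its submatrix with rows $x_1,\dots,x_n$. We have shown that $\det R_x=\pm1$.

The sign does not depend on $x$. To see this, let $M(\theta)$ be the $n\times n$ matrix whose $i$-th row is $\sum_{j\in S_i}\theta_jR_{j,\cdot}$. At the vertices of the closure of $\Theta$ it takes the values $R_x$. If both signs occurred, $M(\theta)$ would be singular at some $\theta\in\Theta$. There would then be a non-zero real vector $v$, with $Av$ equal to a constant $\gamma$, such that $\sum_{j\in S_i}\theta_jv_j=0$ for all $i$.

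For small $t$ the curve $\eta_j(t)=\theta_j(1+tv_j)$ lies in $\Theta$, and the derivative of $P_{\eta(t)}$ at zero is $\gamma P_\theta$. Summing over atoms gives $\gamma=0$. This contradicts the fact that $\theta\mapsto P_\theta$ is a smooth embedding.

The next argument is the principal minor argument used for generalized Bott manifolds; see [4]. Choose the basis of $K$ so that $R_{x^0}$ is the identity for one transversal $x^0$. Then $\det R_x=1$ for all $x$. Changing one element of $x^0$ shows that $R_{j,i}=1$ for $j\in S_i$.

Draw an arrow $i\to l$, for $i\ne l$, whenever $R_{j,l}\ne0$ for some $j\in S_i$. Suppose these arrows contain a directed cycle, and take a shortest one. Modify $x^0$ by choosing, in each block on the cycle, an index that witnesses its arrow. The cycle has no chords, so the resulting determinant is $1$ plus or minus a product of non-zero entries. This is impossible.

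We can therefore number the blocks so that every arrow $i\to l$ has $i<l$. Column $l$ of $R$ then says that

$$N_l+\sum_{j\in S_1\cup\dots\cup S_{l-1}}R_{j,l}\,a_j\quad\text{is constant.}$$

Hence $N_1=1$, and for $l\ge2$ the function $N_l$ is a linear combination of columns from earlier blocks. By induction on $l$, the value $N_l(y(x))$ depends only on $x_1,\dots,x_{l-1}$.

Put $\mathbb Y_l=\{y\cap(S_1\cup\dots\cup S_l):y\in\mathbb Y\}$. The family $\mathbb Y_1$ is the saturated model on $S_1$. Changing $x_l$ affects neither $N_l(y(x))$ nor the earlier part of $y(x)$. So $\mathbb Y_l$ is the linear extension of $\mathbb Y_{l-1}$ along $N_l$. ∎

### A.2. Proof of Theorem 3

We use two published results. Mixed volumes are normalized so that $m$ copies of the standard simplex in $\mathbb R^m$ have mixed volume one. A lattice simplex is *unimodular* if it has normalized volume one in the lattice of its affine span. Its only lattice points are then its vertices.

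- **Bernstein [2].** A system of $m$ Laurent polynomial equations in $m$ variables, with fixed supports and generic coefficients, has as many solutions in $(\mathbb C^*)^m$ as the mixed volume of its Newton polytopes.
- **Esterov and Gusev [10, Theorem 1].** If $m\ge1$ lattice polytopes in $\mathbb R^m$ have mixed volume one, then for some $b\ge1$ there are $b$ of them that are, up to translations, faces of one $b$-dimensional unimodular simplex.

We also use Minkowski's criterion, recalled in [10]: the mixed volume is positive if the polytopes contain linearly independent segments, one in each.

We argue by induction on $n$. If $1\in\operatorname{col}(A)$, Lemma 3 gives the result, because a saturated model is a cycle model. This covers $n=1$. From now on, assume that $1\notin\operatorname{col}(A)$.

**Step 0: a vector for each parameter.** Let $U$ be the real row space of $A$. By Theorem 1, $\Lambda=\mathbb Z^k/(\mathbb Z^k\cap U)$ is a lattice of rank $n-1$. Let $r_j\in\Lambda$ be the class of $e_j$. For $y\subseteq[k]$ put $r(y)=\sum_{j\in y}r_j$, so that $r(y)=0$ for every atom. The following properties hold.

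- **(R1)** The vectors of any transversal generate $\Lambda$. This follows from Lemma 2(c).
- **(R2)** The linear relations among the vectors of a transversal $x$ are the multiples of the relation $r(y(x))=0$. Indeed, these are $n$ vectors spanning a space of dimension $n-1$.
- **(R3)** A relation among vectors from distinct blocks never has coefficients of both signs. A non-empty partial transversal $y$ with $r(y)=0$ is an atom. Both statements follow from (R2).
- **(R4)** For every proper subset $D\subset[n]$, one can choose linearly independent vectors, one from each block in $D$. To do so, apply (R2) to a transversal whose atom meets a block outside $D$.

No $r_j$ is zero. Otherwise $\{j\}$ would be an atom, with $j\in S_i$, say. An atom disjoint from $S_i$ would then share a transversal with $\{j\}$, contrary to Lemma 2(b). So $N_i=1$, which we have excluded.

**Step 1: removing extensions.** Suppose that the vectors $r_j$, $j\in S_i$, are all equal. By (R3), the atoms meeting $S_i$ come in full groups $\{y'\cup\{j\}:j\in S_i\}$. Replacing each group by $y'$ preserves the sum of the monomials, and gives a multilinear MM on the other $n-1$ blocks.

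Choose a linear functional $\varphi$ that equals one on the common vector. Since $\sum_j\varphi(r_j)a_j=0$, we have

$$N_i=-\sum_{j\notin S_i}\varphi(r_j)\,a_j.$$

The given model is thus a linear extension of the smaller one. The smaller model is lossless by Proposition 2, and the induction hypothesis applies.

We may therefore assume that *every block contains two different vectors*. We shall prove that the model is then a cycle model.

**Step 2: mixed volume one.** Identify $\Lambda$ with $\mathbb Z^{n-1}$, and put $\Pi_i=\operatorname{conv}(\{0\}\cup\{r_j:j\in S_i\})$. We claim that $\Pi_1,\dots,\Pi_{n-1}$ have mixed volume one. The mixed volume is positive by (R4). By Bernstein's theorem, it suffices to show that for generic $w\in(\mathbb C^*)^k$ the system

$$\sum_{j\in S_i}w_jz^{r_j}=1,\qquad i=1,\dots,n-1,\tag{4}$$

has at most one solution $z\in(\mathbb C^*)^{n-1}$. Fixing the constant terms is harmless, since each equation can be rescaled.

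Let $X$ be the variety of pairs $(w,z)$ satisfying (4). In the coordinates $u_j=w_jz^{r_j}$ and $z$, the equations become $n-1$ independent affine linear conditions on $u$. Hence $X$ is irreducible of dimension $k$. Put $\sigma=\sum_{j\in S_n}u_j$, and where $\sigma\ne0$ define

$$\theta_j=u_j\quad(j\notin S_n),\qquad\theta_j=u_j/\sigma\quad(j\in S_n).$$

All block sums of $\theta$ equal one. The conditions that $\sigma\ne0$ and that $\nu_i(\theta)\ne0$ for all $i$ define a Zariski open subset of $X$. It is non-empty, since it contains the pairs with $w\in\Theta$ and $z=(1,\dots,1)$. Its complement has dimension less than $k$. So for generic $w$ every solution of (4) satisfies these conditions.

Consider such a solution. Since $r(y)=0$ for every atom,

$$\theta^{A_y}=w^{A_y}\sigma^{-N_n(y)}.$$

Write $Z=Z_0+Z_1$, where $Z_1$ collects the atoms that meet $S_n$. Lemma 1 gives

$$Z_0(w)+Z_1(w)/\sigma=1,\qquad Z_1(w)/\sigma=\nu_n(\theta)\ne0.$$

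Thus $w$ determines $\sigma$, and hence all the numbers $\theta^{A_y}$. These determine $\theta$ by (1), and therefore every $z^{r_j}$. The $r_j$ generate $\Lambda$, so $z$ is determined. This proves the claim.

**Step 3: a first piece of the digraph.** Call a non-empty set $B\subseteq[n-1]$ *graphic* if there are $|B|+1$ affinely independent points of $\Lambda$, and among them points $\tau(i)$ and $h(j)$, such that

$$r_j=h(j)-\tau(i)\qquad\text{for all }i\in B,\ j\in S_i.$$

A graphic set exists by Step 2 and the theorem of Esterov and Gusev. Indeed, a translation taking $\Pi_i$ to a face of the unimodular simplex takes $0$ and each $r_j$, $j\in S_i$, to vertices. Fix a graphic set $B$ that is minimal under inclusion.

Regard $j\in S_i$, for $i\in B$, as an arc from the tail $\tau(i)$ to the head $h(j)$. By affine independence, the linear relations among these $r_j$ are exactly the circulations. A *selection* is a choice of one arc $x_i$ from each block in $B$. Its vectors are linearly independent exactly when its arcs, with directions ignored, form a spanning tree on the $|B|+1$ points. Such *tree selections* exist by (R4).

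*Claim. For each $l\in B$ there is a tree selection in which $x_l$ is the only arc incident with $\tau(l)$.*

For a tree selection, let $T$ be the vertex set of the component of $\tau(l)$ after $x_l$ is deleted. Choose the selection so that $|T|$ is least. Let $B'$ consist of the blocks whose selected arc has both ends in $T$. Then $l\notin B'$ and $|T|=|B'|+1$.

Suppose that some $j\in S_m$, with $m\in B'$, has its head outside $T$. Deleting $x_m$ splits $T$ into two parts $T_1\ni\tau(l)$ and $T_2$. Replace $x_m$ by $j$.

- If $\tau(m)\in T_2$, we obtain a tree selection with $T_1$ in place of $T$. This contradicts the choice of $T$.
- If $\tau(m)\in T_1$, both $j$ and $x_l$ lead from the subtree on $T_1$ to the subtree on the complement of $T$. They lie on an undirected cycle that traverses one forwards and the other backwards. This gives a relation with coefficients of both signs, contrary to (R3).

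So all arcs of all blocks in $B'$ have both ends in $T$. If $B'$ were non-empty, it would be a smaller graphic set. Hence $T=\{\tau(l)\}$, which proves the claim.

The claim implies that the tails $\tau(i)$, $i\in B$, are distinct. Translate the points so that the one remaining point is $0$, and write $p_i=\tau(i)$. The lattice vectors $p_i$, $i\in B$, form a basis of a real subspace $L$. The vectors of any tree selection also form a basis of $L$.

**Step 4: the remaining blocks form a model.** Put $C=[n]\setminus B$ and $S_C=\bigcup_{i\in C}S_i$. Let $x_C$ be a transversal of the blocks in $C$, and complete it to a transversal $x$ by any tree selection.

The selection is a basis of $L$. So the relations modulo $L$ among the vectors of $x_C$ are exactly the restrictions of the relations among the vectors of $x$. By (R2) they are the multiples of the indicator of the non-empty set

$$y'(x_C)=y(x)\cap S_C.$$

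In particular this set does not depend on the tree selection. If it is contained in another transversal $\bar x_C$, it gives a relation modulo $L$ there too, and so equals $y'(\bar x_C)$.

Every block of $C$ meets one of these sets. Indeed, if $y(x)$ meets that block, then the part of $x$ in $B$ is independent by (R2), so it is a tree selection. By Lemma 2(b), the distinct sets $y'(x_C)$ are the atoms of a multilinear MM on $C$. Call its matrix $A'$.

The classes of the $r_j$, $j\in S_C$, span $(\Lambda\otimes\mathbb R)/L$, which has dimension $|C|-1$. The rows of $A'$ are relations among these classes. Thus $\operatorname{rank}A'\le|S_C|-|C|+1$, and this model is lossless by Theorem 1.

**Step 5: each of its atoms points to one vertex.** We claim that

$$r(y')\in\{p_i:i\in B\}\qquad\text{for every atom }y'\text{ of }A'.\tag{5}$$

Let $y'=y'(x_C)$. Since $r(y')\in L$, we can write $r(y')=\sum_{i\in B}t_ip_i$. For $l\in B$, complete $x_C$ to $x$ by the tree selection from the claim in Step 3. The coefficient of $p_l$ in the relation $r(y(x))=0$ is then $t_l-N_l(y(x))$. Hence $t_l\in\{0,1\}$.

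By Step 1, each block of $B$ has arcs with two different heads. So there is also a selection $x_B$ in which no arc has head $0$. Let $\varphi$ be a linear functional on $\Lambda\otimes\mathbb R$ with $\varphi(p_i)=1$ for all $i\in B$. It vanishes on the vectors of $x_B$.

Fix $l\in B$. By (R1), $p_l$ is an integer combination of the vectors of $x_B\cup x_C$. The coefficients on $x_C$ form an integer relation modulo $L$, so they equal $\kappa$ times the indicator of $y'$ for some integer $\kappa$. Applying $\varphi$ gives

$$1=\kappa\sum_{i\in B}t_i.$$

Therefore exactly one $t_i$ equals one, which proves (5).

It follows that $\sum_{j\in y'}\varphi(r_j)=1$ for every atom $y'$. Hence $1\in\operatorname{col}(A')$, and Lemma 3 applies to $A'$.

**Step 6: completing the digraph.** Renumber the blocks so that $C=\{1,\dots,c\}$ is in the order given by Lemma 3, and $B=\{c+1,\dots,n\}$. Let $\mathbb Y_s$ be the set of atoms after the first $s$ blocks have been attached, with $\mathbb Y_0=\{\emptyset\}$. Each $y\in\mathbb Y_{s-1}$ either stays in $\mathbb Y_s$ or is *extended*, that is, replaced by all the sets $y\cup\{j\}$, $j\in S_s$.

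By downward induction on $s=c,\dots,0$, we construct points $p_{s+1},\dots,p_n\in\Lambda$ such that

- **(a)** $p_i+r_j\in\{0,p_{s+1},\dots,p_n\}$ for all $i>s$ and $j\in S_i$;
- **(b)** $r(y)\in\{p_{s+1},\dots,p_n\}$ for all $y\in\mathbb Y_s$.

For $s=c$, these are Step 3 and (5). Suppose they hold for some $s\ge1$. By (a) and (R4), the span of $p_{s+1},\dots,p_n$ contains $n-s$ linearly independent vectors. These points are therefore linearly independent.

Choose $j,j'\in S_s$ with $r_j\ne r_{j'}$. If $y\in\mathbb Y_{s-1}$ is extended, then (b) gives indices $\alpha,\beta>s$ with

$$r(y)+r_j=p_\alpha,\qquad r(y)+r_{j'}=p_\beta.$$

So $p_\alpha-p_\beta=r_j-r_{j'}\ne0$. By linear independence, this difference determines $\alpha$. Consequently $r(y)=p_\alpha-r_j$ has the same value for every extended $y$. Define $p_s$ to be that value. Then (a) and (b) hold for $s-1$.

At the last step $p_2,\dots,p_n$ are linearly independent and $p_1=r(\emptyset)=0$. Thus $p_1,\dots,p_n$ are affinely independent, and for each $j\in S_i$ there is a unique $l$ with $r_j=p_l-p_i$. Let $\mathcal G$ be the digraph on $[n]$ in which $j$ is an arc from $i$ to $l$.

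A directed cycle of $\mathcal G$ is a partial transversal whose vectors sum to zero, so it is an atom by (R3). Conversely, every atom lies in a transversal. That transversal contains a directed cycle, which must be its only atom. So the atoms are exactly the directed cycles.

Two vertex-disjoint directed cycles would lie in a common transversal, so $\mathcal G$ is intercyclic. It is connected because the $r_j$ span a space of dimension $n-1$. Every arc lies on a directed cycle, because every parameter occurs in an atom. Hence $\mathcal G$ is strongly connected, and the given model is its cycle model. ∎
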